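# BINARY AND TERNARY MINORS OF LOWER-TRUNCATED TRANSVERSAL MATROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we determine the binary and the ternary minors of lower-truncated transversal matroids, that is, of the count matroids defined on bipartite graphs by $|X|\le p|\Gamma(X)|-d$ with integers $p\ge1$ and $d\ge0$. The binary ones are exactly the cycle matroids of graphs. The ternary ones are exactly the matroids built by direct sums and 2-sums from minors of one explicit family, in which four cliques and any number of cosegments are attached to a four-point line. Thus $d=1$ suffices for the binary minors and $d=2$ for the ternary ones. Neither value can be lowered, and for general minors no bound on $d$ exists, even in rank three.

In particular, neither the bond matroid of a nonplanar graph nor, in general, the union of two cycle matroids is a minor of a lower-truncated transversal matroid.

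## Introduction

Imai [6] introduced lower-truncated transversal polymatroids and computed their fundamental functions by flows in a bipartite network. His $(p,d)$-transversal matroids include transversal matroids, cycle matroids of graphs and the rigidity matroids of plane skeletal structures. Since the bipartite graph and the parameters are arbitrary, it is natural to ask how far the construction reaches. Cycle matroids appear when $d$ passes from 0 to 1. Do bond matroids, or other regular matroids, appear for larger $d$? What happens over GF(3)?

For $d=0$ the answers are classical. De Sousa and Welsh [3] proved that binary transversal matroids are graphic. The minors of transversal matroids are the gammoids, and the binary gammoids are the series-parallel matroids [2], [7]. Oxley [11] showed that the ternary gammoids are built from whirls. For $d>0$, linear representations over large fields have been studied extensively [4], [8], [10], [17], [18]. We know of no classification over GF(2) or GF(3), even for $d=1$.

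We answer both questions for all $p$ and $d$ at once. A binary matroid is a minor of a $(p,d)$-transversal matroid, for some $p$ and $d$, iff it is graphic (Theorem 2.1). A 3-connected ternary matroid is such a minor iff it is a minor of one of the $(1,2)$-transversal matroids $Q_n$ defined in §2.1 (Theorem 2.2). The remaining ternary minors arise by direct sums and 2-sums (Theorem 2.3). By contrast, every increase of $d$ produces new matroids of rank three (Theorem 2.4).

The method reverses the geometric description of lower truncation due to Lovász [8] and Mason [10]. We realize the given matroid as a hyperplane section of non-concurrent lines, and choose the lines so that their endomorphism algebra is as large as possible. The complex representations of a 3-connected ternary matroid depend on at most one parameter, and this forces the algebra to be large. Its idempotents then supply the vertices of a graph.

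## 1. Preliminaries

### 1.1. Basic concepts and known results

We follow Oxley [12]. A matroid $N$ has ground set $E$, rank function $\rho$ and rank $r$. A nonempty set $X$ is *connected* if $N|X$ is connected; singletons are included. *Points* and *lines* of a vector space are subspaces of dimension one and two. For subspaces $L_e$ we put $L_X=\sum_{e\in X}L_e$, and for vectors $v_e$ we write $\langle v_X\rangle$ for the span of those indexed by $X$. Two representations are *equivalent* if they differ by a linear isomorphism and a scaling of the vectors.

We use the following results.

**(F1)** [9], [12] Gammoids are closed under minors and under adding an element freely to a flat. Every gammoid is a restriction of a strict gammoid and is representable over every infinite field. $M(K_4)$ is not a gammoid. Flats $H_1,\dots,H_m$ of a strict gammoid $G$ satisfy (see [5, Corollary 4.3])

$$r_G\Big(\bigcup_i H_i\Big)\le\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}(-1)^{|I|+1}\,r_G\Big(\bigcap_{i\in I}H_i\Big).\tag{1.1}$$

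**(F2)** Let $\tilde L_e$ be subspaces of dimension greater than $d$ over an infinite field. Take a generic subspace $K$ of codimension $d$ and generic vectors $v_e\in\tilde L_e\cap K$. Then $(v_e)_{e\in I}$ is independent iff $|X|\le\dim\tilde L_X-d$ for all nonempty $X\subseteq I$. This is the theorem of [8], [10], applied $d$ times and combined with Rado's theorem.

**(F3)** [11] A 3-connected ternary gammoid with at least four elements is a whirl.

**(F4)** A binary matroid representable over $\mathbb C$ is regular, and all its representations over any one field are equivalent [12]. A ternary matroid representable over every infinite field is near-regular [20]. Let such a matroid be 3-connected and non-binary, and fix a $U_{2,4}$-minor. Then a complex representation is determined up to equivalence by the cross ratio $t$ of that minor [19], [21]. Evaluating a near-unimodular matrix gives a representation for every $t\in\mathbb C-\{0,1\}$, depending continuously on $t$.

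**(F5)** [1] Every triangle of a 3-connected non-binary matroid lies in a $U_{2,4}$-minor. Every triangle of a 3-connected regular non-graphic matroid lies in an $M^*(K_{3,3})$-minor.

### 1.2. Two lemmas on 3-connected matroids

**Lemma 1.1.** A 3-connected ternary matroid $N$ of rank $r\ge3$ has a non-spanning circuit, and a connected set of rank $r-1$ or $r-2$.

**Proof:** Since $U_{3,5}$ is not ternary, $N$ is not uniform, so it has a non-spanning circuit. Extend this to a maximal non-spanning connected set $X$, and put $k=r-\rho(X)$. A circuit $C$ of $N/X$ that is independent in $N$ makes $X\cup C$ connected. Hence $X\cup C$ spans, and $|C|=k+1$.

Let $Z_0\subseteq Z_1$ be the spaces of linear dependences of $N\backslash X$ and $N/X$ over GF(3). A vector of $Z_1-Z_0$ has such a circuit $C$ in its support. By 3-connectivity,
$$\dim Z_1/Z_0=\rho(X)+\rho(E-X)-r\ge2.$$
So two fundamental circuits of a base of $N/X$ give vectors independent modulo $Z_0$. They span a line supported on at most $k+2$ coordinates; fix a set of $k+2$ coordinates containing the support. Each of the four points of the line vanishes in at most one of these coordinates, and each coordinate vanishes at some point. Thus $k+2\le4$. □

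The next proof adapts the arcs of Seymour [16] and the rerouting of tripods in [15]. Given a triad $\Pi$, call a minor *rooted* if it is the cycle matroid of a graph in which $\Pi$ is the star of a vertex $x$. We name the colour classes of $K_{3,3}$ by $\{x,x_1,x_2\}$ and $\{a,b,c\}$.

**Lemma 1.2.** Let $M$ be a 3-connected regular matroid with a triad $\Pi$ such that $M/\Pi$ is connected. Suppose that $K_{3,3}$ is a rooted minor of $M$, but that $K_{3,3}$ with an edge at $x$ subdivided is not. Then $M=M(K_{3,3}+x_1x_2)$.

**Proof:** We work over GF(2), representing edges by pairs of vertices. Two standard facts are needed. Adding a tenth point of $PG(3,2)$ to $M^*(K_{3,3})$ creates an $F_7$-minor. Adding to $M(K_{3,3})$ the vector of a set of four vertices creates an $F_7$- or $F_7^*$-minor.

By the dual of the first fact, some restriction $M|S$ is the cycle matroid of a subdivision of the rooted $K_{3,3}$. The edges at $x$ are not subdivided. Call the paths replacing the other edges *arms*.

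An *ear* is a circuit of $M/S$, and its *value* is the sum of its vectors. The extension of $M|S$ by the value is a minor of $M$. Since $\Pi$ is a cocircuit, the value avoids $x$, and so it is the sum of a set $\Sigma\subseteq S-\Pi$. An arm is *split* if it has edges both inside and outside $\Sigma$. We make two observations, which also apply when $S$ is a subdivision of $K_{3,3}+x_1x_2$.

(i) Let $Z$ be a subspace of the span of $S$, and let $S=S_1\cup S_2$ be a partition whose parts have independent spans modulo $Z$. If a circuit $C$ of $M/Z$ meets both parts, then some value has a nonzero component in both spans. Indeed, $C-S$ is a disjoint union of ears. If the assertion failed, then $C\cap S_1$ together with the ears having zero second component would be a dependent proper subset of $C$.

(ii) Suppose an arm with ends $u,u'$ is split. Contract it to two edges, just one of which is in $\Sigma$, and call their common vertex $m$. Contract every other arm to one edge, and let $\sigma$ be the sum of those of these edges that lie in $\Sigma$. By the second fact, $\sigma$ and $\sigma+u+u'$ each have at most two vertices. If $\sigma\notin\{0,u+u'\}$, then, after ordering the two edges suitably, the value becomes an edge $mw$ with $w\notin\{u,u',x\}$.

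Apply (i) with $Z$ spanned by $\Pi$, separating the arms at $x_1$ from those at $x_2$. Suppose that some arm, say $x_1a$, is split. We can perform (ii) so that $x_2\in\sigma$: we have a choice if an arm at $x_2$ is split, and otherwise this holds because the second component is nonzero. Then $w=x_2$, and the classes $\{x,x_1,x_2\}$, $\{m,b,c\}$ with the path $xam$ give the forbidden minor. So no arm is split. The value is then a set of branch vertices containing $x_1$ and $x_2$, and it equals $x_1+x_2$ by the second fact.

We may therefore take $S$ to be any rooted subdivision of $K_{3,3}+x_1x_2$ in $M$. Suppose that an arm $uu'$ has at least two edges, and put $Z=\langle u+u'\rangle$. Since $M$ is 3-connected, $M/Z$ is connected apart from loops. Apply (i) to this arm and the rest of $S$. The arm is split, and we can perform (ii) with $\sigma\notin\{0,u+u'\}$. As before, we have a choice if another arm is split, and otherwise this is automatic. Up to symmetry there are two cases.

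- If $\{u,u',w\}=\{x_1,x_2,a\}$, the forbidden minor appears as above.
- If $uu'=x_1a$ and $w=b$, it appears with classes $\{x,m,x_2\}$, $\{a,b,x_1\}$ and the path $xcx_1$.

Hence every arm of every such $S$ is a single edge. No value equals an arm, since $M$ is simple and the ear could replace that arm. So all values lie in $\{0,a+b,b+c,c+a\}$, which is inside the span of $\Pi$. As $M/\Pi$ is connected, $S$ is the whole ground set. □

## 2. Minors of Lower-Truncated Transversal Matroids

### 2.1. Definitions

Let $B=(U,W;A)$ be a bipartite graph, and let $\Gamma(X)\subseteq W$ be the neighbourhood of $X\subseteq U$. Let $p\ge1$ and $d\ge0$ be integers with $p|\Gamma(u)|\ge d$ for all $u\in U$. In the *$(p,d)$-transversal matroid* [6], a set $I\subseteq U$ is independent iff

$$|X|\le p|\Gamma(X)|-d\qquad(\emptyset\ne X\subseteq I).\tag{2.1}$$

Let $\mathcal M_d$ be the class of minors of these matroids, over all $B$ and $p$, and let $\mathcal M=\bigcup_d\mathcal M_d$. Taking $p$ copies of each vertex of $W$, we may always assume $p=1$. Adding to $W$ a vertex adjacent to all of $U$ shows that $\mathcal M_d\subseteq\mathcal M_{d+1}$. The class $\mathcal M_0$ consists of the gammoids, and $\mathcal M_1$ contains the graphic matroids.

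Our main example is a $(1,2)$-transversal matroid $Q_n$. Let $W$ be the disjoint union of $\{1,2,3,4\}$, four $n$-sets $C_1,\dots,C_4$, and $n$ pairs $\{s_j,s_j'\}$. The sets $\Gamma(u)$ are all the triples of the forms

$$\{i,w,w'\}\quad\big(w,w'\in C_i\cup\{1,2,3,4\}\big)\qquad\text{and}\qquad\{i,s_j,s_j'\},\tag{2.2}$$

where $1\le i\le4$.

To describe $Q_n$ geometrically, define a *book* to be a line $\Lambda$ with four distinct points $\alpha_1,\dots,\alpha_4$, together with sets of vectors called *pages*. The spans of the pages contain $\Lambda$ and are independent modulo $\Lambda$. Each page is of one of two kinds.

- A *graphic page* represents the cycle matroid of a graph in which three of the $\alpha_i$ form a triangle.
- A *cosegment* consists of independent vectors $b_1,\dots,b_4$ with $\langle b_l:l\ne i\rangle\cap\Lambda=\alpha_i$ for each $i$. Together with the $\alpha_i$, this is the matroid $\Theta_4$ of [13].

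The span of a subset of a page meets $\Lambda$ in $0$, in some $\alpha_i$, or in $\Lambda$, and which case occurs is determined combinatorially. So the matroid of a book depends neither on the field nor on the positions of the $\alpha_i$. In particular it is ternary.

By (F2), we can represent $Q_n$ by assigning generic vectors of $\mathbb C^2$ to $W$ and taking the linear dependence on each triple. This is a book: $\Lambda$ is the space of dependences on $\{1,2,3,4\}$, and $\alpha_i$ is the dependence omitting $i$. Forgetting coordinate $i$ shows that the triples of the first form give a complete graph on the triangle $\{\alpha_l:l\ne i\}$. Each pair $\{s_j,s'_j\}$ gives a cosegment. Graphic pages on the same triangle can be merged, and hence

**(2.3)** every simple restriction of the matroid of a book is a restriction of some $Q_n$.

This covers simple graphic matroids. It also covers whirls, which arise from wheels by moving one rim edge to the fourth point of its line.

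Finally, take a book whose only page is $M(K_{n+2})$, contract the fourth point of $\Lambda$, and simplify. The result is the near-regular matroid $T_n$ of Oxley, Vertigan and Whittle [14], and it is a minor of $Q_n$. It is represented by the differences of vectors $o_1,\dots,o_{n-1},q_1,q_2,q_3$ whose only relation is $q_3=tq_1+(1-t)q_2$, where $t\ne0,1$.

### 2.2. Theorems

**Theorem 2.1.** A binary matroid belongs to $\mathcal M$ iff it is graphic.

**Theorem 2.2.** A 3-connected ternary matroid belongs to $\mathcal M$ iff it is a minor of some $Q_n$. If it has at least four elements, it is then a restriction of some $Q_n$ or $T_n$.

**Theorem 2.3.** The ternary members of $\mathcal M$ are exactly the matroids obtained from minors of the $Q_n$ by direct sums and 2-sums. They all belong to $\mathcal M_2$.

**Theorem 2.4.** For every $d\ge1$, some matroid of rank three belongs to $\mathcal M_d$ but not to $\mathcal M_{d-1}$. Moreover, $Q_1\notin\mathcal M_1$.

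We prove Theorem 2.4 in §2.3, Theorem 2.1 in §3, and the other two in §4.

### 2.3. Presentations

A *$d$-presentation* of $N$ is a strict gammoid $G$ with flats $F_e$ $(e\in E)$ such that $I$ is independent iff $|X|\le h(X)$ for all nonempty $X\subseteq I$. Here $h(X)=r_G(F_X)-d$, and $F_X$ is the closure of $\bigcup_{e\in X}F_e$.

**Lemma 2.1.** Every member of $\mathcal M_d$ has a $d$-presentation, and is representable over every infinite field.

**Proof:** For a $(1,d)$-transversal matroid, let $G$ be free on $W$. Deletions cause no difficulty. To contract a non-loop $c$, add an element freely to $F_c$ and contract it. This gives a gammoid, which we embed in a strict gammoid. The new function is

$$h'(X)=\min\{h(X),\,h(X\cup c)-1\},\tag{2.4}$$

and it defines $N/c$. Representability follows from (F1) and (F2). □

Let $N$ be loopless. Then $h(X)\ge\rho(X)$ for nonempty $X$; call $X$ *tight* if equality holds. Circuits are tight. Submodularity gives the following rule.

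**(2.5)** If two intersecting tight sets form a modular pair in $N$, then their intersection and union are tight.

**Lemma 2.2.** Let $H_1,\dots,H_n$ be hyperplanes of a flat $Z$ of a strict gammoid, any two of which meet in corank 2 in $Z$. Then any three meet in corank at most 3. If every three meet in corank exactly 3, then $H_1\cap\dots\cap H_n$ has corank $n$.

**Proof:** Write (1.1) in terms of coranks. For three hyperplanes meeting in corank $c$ it reads $0\ge3-6+c$, so $c\le3$. For four hyperplanes whose triples have corank 3 it reads $0\ge4-12+12-c$, so $c\ge4$.

Suppose that all intersections of at most $m$ hyperplanes have the expected corank, where $m\ge3$, and consider $m+1$ of them. The first inequality, applied inside the intersection of $m-2$ of them, gives corank at most $m+1$. The second, applied inside the intersection of $m-3$ of them, gives corank at least $m+1$. □

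**Proof of Theorem 2.4:** Let $D_d$ be the $(1,d)$-transversal matroid on the pairs $ij$ from $\{1,\dots,d+3\}$, where $\Gamma(ij)$ is the complement of the pair. It is simple and has rank three. The pairs containing $i$ form a rank-two set $X_i$ with at least three elements.

In any $d'$-presentation, (2.5) shows that the $X_i$, the singletons and $E$ are tight. So the flats $H_i=F_{X_i}$ are distinct hyperplanes of $F_E$, with $H_i\cap H_j=F_{ij}$. The $F_{ij}$ are distinct, so Lemma 2.2 shows that every three $H_i$ meet in corank 3, and then that all meet in corank $d+3$. Since $F_E$ has rank $d'+3$, we get $d'\ge d$.

Now $D_1=M(K_4)$. Hence, in any presentation of $M(K_4)$, the flats of the elements of a triangle $X$ are hyperplanes of $F_X$ that meet pairwise in corank 2 and together in corank 3. In $Q_1$, the set $\{\alpha_1,\dots,\alpha_4\}$ is tight, and each of its triples lies in an $M(K_4)$-restriction. Lemma 2.2 gives $4\le d'+2$ for any $d'$-presentation of $Q_1$. □

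**Lemma 2.3.** If a simple matroid $N$ of rank at least three has a presentation in which every pair is tight, then $N$ is a gammoid.

**Proof:** Let $\{e,f,g\}$ be independent. By (2.5), all its nonempty subsets are tight. Apply Lemma 2.2 to $F_{\{e,f\}},F_{\{e,g\}},F_{\{f,g\}}$. It shows that $F_e\cap F_f\cap F_g$ has rank at least $d$. Since $F_e,F_f,F_g$ are distinct and have rank $d+1$, we get $F_e\cap F_f=F_e\cap F_g$, a flat of rank $d$. The same follows for a dependent triple, by comparing with an element outside its span.

Thus one flat $P$ of rank $d$ lies in every $F_e$. Choosing $w_e\in F_e-P$ identifies $N$ with a restriction of $G/P$. □

**Lemma 2.4.** No member of $\mathcal M$ has rank four, ground set $\{e_1,e_2,e_3,f_1,f_2,f_3,c,z\}$, and the following among its circuits:
$$\{e_1,e_2,e_3\},\quad\{f_1,f_2,f_3\},\quad\{c,e_1,f_1\},\quad\{c,z,e_2,f_2\},\quad\{c,z,e_3,f_3\}.$$

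**Proof:** Suppose that $N$ is such a matroid, and take a presentation. The first two triangles span $N$, so they are skew. It follows that $N/c\backslash f_1\cong M(K_4)$.

By (2.5), the rank-three sets $\{c,f_1,e_1,e_2,e_3\}$ and $\{c,e_1,f_1,f_2,f_3\}$ are tight. Intersect them with the two 4-circuits, and intersect those circuits with each other. This shows that $\{c,x\}$ is tight for $x=e_2,e_3,f_2,f_3,z$. The pair $\{c,e_1\}$ is tight because it lies in a triangle. By (2.5) and (2.4), every pair of $N/c\backslash f_1$ is tight. Lemma 2.3 now makes $M(K_4)$ a gammoid, contrary to (F1). □

## 3. Arrangements of Lines

In this section $N$ is a 3-connected ternary member of $\mathcal M$, of rank $r\ge3$, which is not a gammoid. By Lemma 2.1, (F4) applies to it.

### 3.1. An extremal arrangement

An *arrangement* for $N$ is a family $L=(L_e)_{e\in E}$ of lines in $V=\mathbb C^{r+1}$ with the following properties.

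**(3.1)** $\dim L_X=\rho(X)+1$ for every connected set $X$.

**(3.2)** The lines have no common point.

**(3.3)** For some hyperplane $K$, the spaces $L_e\cap K$ are points representing $N$.

A hyperplane as in (3.3) is *admissible*, and the representation is its *section*. By (3.1), every circuit is dependent in any hyperplane that contains no $L_e$. So the admissible hyperplanes form a Zariski open set. Cutting by a generic one and using 3-connectivity, we obtain:

**(3.4)** If $\dim(L_Y\cap L_{E-Y})\le2$, then one of $Y$ and $E-Y$ has at most one element, and the lines of the other span $V$.

Write $V=K_0\oplus\mathbb C$, and let $v=(v_e)$ represent $N$ in $K_0$. A *lift* of $v$ is a family $a\in K_0^E$ such that $a_e-a_f\in\langle v_C\rangle$ whenever $e$ and $f$ lie in a circuit $C$. It is *trivial* if $a_e=u+\lambda_ev_e$ for a fixed $u$ and scalars $\lambda_e$. The lines
$$L(v,a)_e=\langle(v_e,0),(a_e,1)\rangle$$
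form an arrangement iff the lift is nontrivial, and every arrangement with section $v$ in $K_0$ has this form. Scaling $a$ by a nonzero number and adding a trivial lift amounts to applying a linear automorphism of $V$ that fixes $K_0$ pointwise, and conversely.

**Lemma 3.1.** $N$ has an arrangement.

**Proof:** Take a presentation, represent $G$ over $\mathbb C$, and let $\tilde L_e$ be the span of $F_e$. Choose $K$ and $v$ as in (F2). Then $\dim(\tilde L_X\cap K)=h(X)$ for nonempty $X$, and each $\tilde L_e+K$ is the whole space.

By Lemma 2.3, some pair $\{e,f\}$ is not tight. So there are $a_e\in\tilde L_e$ and $a_f\in\tilde L_f$ with $a_e-a_f\in K-\langle v_e,v_f\rangle$. For every other $g$, choose $a_g\in\tilde L_g$ congruent to $a_e$ modulo $K$. Since circuits are tight, $\tilde L_C\cap K=\langle v_C\rangle$ for every circuit $C$. As $N$ is connected, $(a_g-a_e)_{g\in E}$ is a lift in $\langle v_E\rangle$. It is nontrivial by the choice of $a_e$ and $a_f$. □

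From now on, fix an arrangement $L$ for which the algebra
$$R=\{\theta\in\operatorname{End}V:\ \theta L_e\subseteq L_e\text{ for all }e\}$$
has the largest possible dimension. Let $O$ be the $GL(V)$-orbit of $L$ in the product of Grassmannians. It has dimension $(r+1)^2-\dim R$, and the orbits in its boundary have smaller dimension. Therefore

**(3.5)** every arrangement for $N$ in the closure of $O$ lies in $O$.

**Lemma 3.2.** (i) If $K=\ker\phi$ is admissible, then $\theta\mapsto\phi\theta$ is injective on $R$.

(ii) A representation of $N$ that is a limit of representations equivalent to sections of $L$ is itself equivalent to a section of $L$.

**Proof:** (i) Let $v$ be the section. If $\phi\theta=0$, then $\theta L_e\subseteq\langle v_e\rangle$ for all $e$. Since $N$ is connected, $\theta$ is a scalar on $K$. If the scalar is nonzero, then $\ker\theta$ is a point on every line, contrary to (3.2). If it is zero, then the image of $\theta$ lies in every $\langle v_e\rangle$, so $\theta=0$.

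(ii) Let $v^n\to v$, with $L(v^n,a^n)\in O$. We may take $a^n$ of norm one and orthogonal to the trivial lifts of $v^n$. The spaces of trivial lifts and the spaces $\langle v_C^n\rangle$ converge to those of $v$, because their dimensions are constant. So a subsequence of $a^n$ converges to a nontrivial lift $a$ of $v$. By (3.5), $L(v,a)\in O$. □

**Lemma 3.3.** Admissible hyperplanes with equivalent sections lie in one orbit of the unit group $R^\times$. Consequently $\dim R\ge r$, and $\dim R=r+1$ if $N$ is binary.

**Proof:** *Step 1.* Each $L_X$ is an $R$-module; let $[L_X]$ be the formal sum of its composition factors. We claim that there are integers $n_X$, indexed by the connected sets, with

$$\sum n_X[L_X]=0,\qquad n:=\sum n_X>0.\tag{3.6}$$

Otherwise we can give the simple modules rational weights so that every $L_X$ with $X$ connected has total weight 1. By Wedderburn's theorem, some $\xi\in R$ has these weights as its traces on the simple modules. Then $\xi$ has trace 1 on every such $L_X$, including each $L_e$ and $V$.

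The eigenvalues of $\xi$ on $L_e$ form a pair $\{\lambda,1-\lambda\}$. Different pairs are disjoint, so the connectivity of $N$ forces the same pair on all lines. Take $X$ from Lemma 1.1. The space $V/L_X$ has dimension one or two, and $\xi$ has trace 0 on it. Hence the pair is $\{0,1\}$. The trace on $V$ now shows that 1 is a simple eigenvalue. Its eigenvector lies on every line, contrary to (3.2).

*Step 2.* Fix a representation $v$ in $K_0$, and a complement $\mathcal A$ of the trivial lifts in the space of all lifts. By (3.5),
$$Z=\{[a]\in\mathbb P(\mathcal A):L(v,a)\in O\}$$
is Zariski closed. We show that it is finite.

For each connected $X$, fix a basis of $L_X$, a base $B_X$ of $N|X$, and an element $e_X\in X$. The vectors $(v_b,0)$ for $b\in B_X$, together with $(a_{e_X},1)$, form a basis of $L(v,a)_X$. For $[a]\in Z$, choose $g\in GL(V)$ with $gL=L(v,a)$. Let $\det_X(g)$ be the determinant of $g:L_X\to L(v,a)_X$ in these bases, and put
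$$\Theta(a)=\prod_X{\det}_X(g)^{n_X}.$$
By (3.6), this nonzero number does not depend on $g$. It is holomorphic in $a$, since $GL(V)\to O$ has local holomorphic sections. Composing $g$ with $(y,s)\mapsto(y,s/\lambda)$ gives $\Theta(\lambda a)=\lambda^{-n}\Theta(a)$.

For each linear form $\ell$ on $\mathcal A$, the function $\Theta\ell^n$ is therefore holomorphic on the compact variety $Z$, and so is locally constant. Thus $\ell$ vanishes on all or none of each connected component. It follows that the components are single points.

*Step 3.* Consider the injective linear maps $\theta:K_0\to V$ such that $\theta v_e\in L_e\not\subseteq\theta K_0$ for all $e$. They form a Zariski open subset of a vector space, and hence a connected set. Their images are exactly the admissible hyperplanes with sections equivalent to $v$.

Extend $\theta$ to $\tilde\theta\in GL(V)$. Then $\tilde\theta^{-1}L=L(v,a)$, and the resulting point of $Z$ depends only on $\theta$, and does so continuously. By Step 2 it is constant. So any two such maps have extensions with $\tilde\theta_1^{-1}L=\tilde\theta_2^{-1}L$. The element $\tilde\theta_2\tilde\theta_1^{-1}$ of $R^\times$ carries one hyperplane to the other.

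Finally, by Lemma 3.2(i), the orbit of an admissible hyperplane has dimension $\dim R-1$. By (F4), the admissible hyperplanes with sections equivalent to a given one form a set of dimension $r$ if $N$ is binary. Otherwise they form a level set of the cross ratio, which has dimension at least $r-1$. □

### 3.2. The normal form

**Theorem 3.1.** If $\dim R=r+1$, then $N$ is graphic. If $\dim R=r$, there are a decomposition $V=V_0\oplus\langle o_1\rangle\oplus\dots\oplus\langle o_k\rangle$ and a line $S_0\subseteq V_0$ with the following properties.

(i) $R$ acts on $S_0$ by scalars.

(ii) Each $L_e$ is $S_0$, or $\langle o_i,o_j\rangle$, or $\langle o_j,y_e\rangle$ with $y_e\in V_0$.

(iii) Let $Y_j$ be the set of elements of the last kind at $o_j$. The spaces $U_j=S_0+\langle y_{Y_j}\rangle$ are independent modulo $S_0$.

**Proof:** Suppose that some $L_e$ is a simple module. Lines not isomorphic to it share no composition factor with it, so by connectivity all lines are isomorphic. Then $\dim R\le4$, and every submodule of $V$ has even dimension. This forces $r=3$. But then Lemma 1.1 gives a triangle, whose lines span a submodule of dimension 3. Hence all simple modules have dimension one.

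Let $J$ be the radical of $R$. Write $R=J\oplus\bigoplus_i\mathbb C\epsilon_i$ with orthogonal idempotents $\epsilon_i$ summing to 1. Put
$$V_i=\epsilon_iV,\quad S=\{y\in V:Jy=0\},\quad S_i=S\cap V_i,\quad n_i=\dim V_i-\dim J\epsilon_i.$$
For admissible $\ker\phi$, Lemma 3.2(i) embeds $R\epsilon_i$ in $V_i^*$ and $J\epsilon_i$ in $(V_i/S_i)^*$. Thus
$$n_i\ge1,\qquad\dim S_i\le n_i,\qquad\sum_i(n_i-1)=r+1-\dim R\le1.$$
We reserve the index 0 for the index with $n_i=2$, if there is one. In that case the annihilator of $\phi R$ is a one-dimensional submodule of $V_0\cap\ker\phi$. So $S_0$ meets the generic hyperplane nontrivially, and $\dim S_0=2$.

A line $L_e\not\subseteq S$ has the form $q+\langle y\rangle$, where $q=JL_e$ is a point of some $S_j$ and $y$ lies in some $V_i$. We say that it has *type* $(i,q)$. In particular $JV\subseteq S$. We claim that

**(3.7)** every type that occurs has $i=0$ and $q\not\subseteq V_0$.

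Suppose that a type $(i,q)$ violates (3.7). Let $Y\neq\emptyset$ be its set of elements, and put $V(i,q)=\{y\in V_i:Jy\subseteq q\}$. Choose $\eta\in V^*$ vanishing on $q$ but on no other point $JL_e$. Let $J'$ be the kernel of the map $J\epsilon_i\to V_i^*$ given by $\beta\mapsto\eta\beta$. The image annihilates $V(i,q)$, so
$$\dim J'\ge\dim V(i,q)-n_i.$$
Each $\beta\in J'$ kills $S+L_{E-Y}$ and has image in $q$. Hence $S+L_{E-Y}$ has codimension at least $\dim J'$. Since $L_Y\subseteq V(i,q)+q$, the space $L_Y\cap(S+L_{E-Y})$ has dimension at most $n_i+1$, and at most $n_i$ if $q\subseteq V_i$. By our supposition, this dimension is at most 2.

Apply (3.4). If $|E-Y|\le1$, then $\dim(S+L_{E-Y})\le2$, so all lines contain $q$, contrary to (3.2). Thus $|Y|=1$ and $L_{E-Y}=V$, whence $J'=0$. Now $\dim S_i<\dim V(i,q)\le n_i$, which gives $S_i=0$, $i\ne0$ and $\dim V(i,q)=1$. If $q$ were all of some $S_j$, then $\epsilon_jJ\epsilon_i$ would be a nonzero subspace of $J'$. So $q$ is a point of $S_0$.

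These conclusions hold for every type with this first index $i$. The lines of those types lie in $V_i\oplus S_0$, and all other lines are killed by $\epsilon_i$. By (3.4), there is at most one other line, and the lines of those types span $V=V_i\oplus S_0$.

Take a non-spanning circuit $C$. Its lines have at least $|C|-1\ge2$ different types $(i,q)$. So $L_C=S_0\oplus V'$, where $V'\subseteq V_i$ and $\dim V'=|C|-2$. For $\eta\in S_0^*$, consider the linear map
$$V'\to J^*,\qquad y\mapsto(\beta\mapsto\eta\beta y).$$
It has a nonzero kernel for at least $|C|-1$ pairwise non-proportional $\eta$. Its minors of order $|C|-2$ are binary forms of degree $|C|-2$ in $\eta$, so they vanish identically. Thus $V'$ contains $V(i,q)$ for every type that occurs, and $L_C=V$. This contradicts (3.1), and (3.7) is proved.

By (3.7), for $j\ne0$ we have $V_j=S_j$, and this is a point $\langle o_j\rangle$. If $\dim R=r+1$, every line is therefore some $\langle o_i,o_j\rangle$. After scaling the $o_j$, a generic section consists of vectors $o_i-o_j$, so $N$ is graphic.

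If $\dim R=r$, then (i) and (ii) follow at once. For (iii), let $u_j\in U_j$ with $\sum u_j\in S_0$. For $\beta\in J$ we have $\sum\beta u_j=0$ and $\beta u_j\in\langle o_j\rangle$. Hence each $u_j$ lies in $S\cap V_0=S_0$. □

**Proof of Theorem 2.1:** Graphic matroids lie in $\mathcal M_1$. Conversely, every matroid is built from 3-connected minors by direct sums and 2-sums, and these operations preserve graphic matroids. So it suffices to treat a 3-connected binary $N\in\mathcal M$, and we may assume $r\ge3$. By Lemma 2.1 it is regular, hence ternary, and by (F3) it is not a gammoid. Lemma 3.3 and Theorem 3.1 show that it is graphic. □

## 4. The Ternary Minors

We keep the assumptions of §3 and suppose that $\dim R=r$. The elements with $L_e=\langle o_i,o_j\rangle$ are the edges of a graph $H$ on $\{1,\dots,k\}$. For a vertex set $I$, put $Y_I=\bigcup_{i\in I}Y_i$.

### 4.1. Three distinguished points

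**Lemma 4.1.** $H$ is connected. If $k=1$, then $S_0$ is one of the lines $L_e$. If $I$ is a component of $H-j$, then $S_0\subseteq\langle y_{Y_I}\rangle$.

**Proof:** The second statement follows from (3.2). For a vertex set $I$, let $Y$ consist of the elements whose lines contain some $o_i$ with $i\in I$. If $I$ is a proper component of $H$, then $L_Y\cap L_{E-Y}\subseteq S_0$. If $I$ is a component of $H-j$, then
$$L_Y\cap L_{E-Y}\subseteq\langle o_j\rangle+(S_0\cap\langle y_{Y_I}\rangle).$$
If either remaining statement failed, the intersection would have dimension at most 2 and neither side would span $V$. This contradicts (3.4). □

**Lemma 4.2.** The set $\Pi$ of points of $S_0$ that lie in no admissible hyperplane has exactly three members. If $A\subseteq Y_j$ and $\langle y_A\rangle\cap S_0$ is a point, then this point belongs to $\Pi$.

**Proof:** Let $K=\ker\phi$ be admissible. The space $\phi R$ has dimension $r$ and annihilates $z=K\cap S_0$. So $z$ is a point, and the orbit of $K$ is Zariski open among the hyperplanes through $z$. Thus two admissible hyperplanes have the same $z$ iff they lie in one orbit. By Lemma 3.3 and (F4), this holds iff they have the same cross ratio $t$.

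Hence $t$ is an injective function of $z\in\mathbb P(S_0)-\Pi$. Restricting to a general pencil through any admissible hyperplane shows that $\Pi$ is finite and that this function is regular. It is therefore a Möbius transformation. Its image is dense in $\mathbb C-\{0,1\}$, and is closed there by Lemma 3.2(ii) and (F4). So $|\Pi|=3$.

Now let $q=\langle y_A\rangle\cap S_0$ be a point, and let $B$ consist of the elements whose lines avoid $o_j$. Take an admissible $K=\ker\phi$ containing no $o_i$, and scale so that $\phi(o_i)=1$. Then
$$\langle v_A\rangle=\{y-\phi(y)o_j:y\in\langle y_A\rangle\}.$$
Also $K\cap S_0\subseteq\langle v_B\rangle$ by Lemma 4.1. For $k=1$ it is an element of $B$. For $k\ge2$ it lies in the span of $Y_I$ and the edges within $I$, for any component $I$ of $H-j$.

Together with Theorem 3.1(iii), this gives $\langle v_A\rangle\cap\langle v_B\rangle=q\cap K$. The dimension of the left side is determined by $N$, and it is zero for generic $K$. So no such $K$ contains $q$. Since admissibility is an open condition, no admissible hyperplane contains $q$. □

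Fix a generic admissible $K=\ker\phi$, and put $z=K\cap S_0$. Represent $\Pi$ by vectors $q_1,q_2,q_3$, and scale so that $\phi(q_l)=\phi(o_j)=1$. Write $jq$ for the vector $q-o_j$. The points $jq_1,jq_2,jq_3,z$ are distinct and lie on a line $\Lambda_j$.

Let $P_j$ be the matroid represented by $(y_e)_{e\in Y_j}$ and $\Pi$. The map $y\mapsto y-\phi(y)o_j$ embeds $U_j$ in $K$, taking $y_e$ to $v_e$ and $q$ to $jq$. So the representation of $N$ is obtained from the space spanned by all $jq$ by gluing each $U_j$ along $\Lambda_j$, with no further relations. The following minor operations preserve this form.

(a) Delete elements, or contract a set $A\subseteq Y_j$ with $\langle y_A\rangle\cap S_0=0$. We call this *reducing*.

(b) Contract an edge of $H$, merging its ends and their sets $Y_i$.

(c) When $U_j=S_0$, contract an element $jq$. Each edge $ij$ becomes $iq$, and each $jq'$ with $q'\ne q$ becomes $z$.

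By Lemma 4.2, an element of $Y_j$ whose vector becomes a point of $S_0$ after a reduction lies at a point of $\Pi$.

**Lemma 4.3.** If some $P_j$ is not graphic, then $N$ is a restriction of some $Q_n$. In every case, $P_j$ is 3-connected after deleting the elements of $Y_j$ that lie in $S_0$.

**Proof:** The matroid left after this deletion is simple. Suppose that $(A,B)$ is a 1- or 2-separation of it, with $|B\cap\Pi|\ge2$. The spans of $A$ and $B$ meet in dimension at most one, and the span of $B$ contains $S_0$. For $A'=A-\Pi$ it follows that $\dim(L_{A'}\cap L_{E-A'})\le2$ and $S_0\not\subseteq L_{A'}$. By (3.4), $L_{E-A'}=V$, so $B$ spans $A$. Then $A$ is a single element in the closure of $B$, which is not such a separation. This proves the second statement.

A $U_{2,4}$-minor containing $\Pi$ would give a fourth point in Lemma 4.2. So $P_j$ is binary by (F5), and hence regular. Suppose that it is not graphic. By (F5), $Y_j$ reduces to two triangles $\{e_1,e_2,e_3\}$ and $\{f_1,f_2,f_3\}$ which form $M^*(K_{3,3})$ with $\Pi$, each $\{e_l,f_l,q_l\}$ being a triangle. Adding the elements $z$ and $c=jq_1$ gives a matroid excluded by Lemma 2.4. By symmetry,

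**(4.1)** no such reduction of $Y_j$ occurs in a minor of $N$ together with $z$ and an element $jq$.

If $k\ge2$, take a component $I$ of $H-j$. By Lemma 4.1, contracting a maximal set allowed in (a) reduces $Y_I$ to elements occupying at least two points of $\Pi$. Contract $I$ to one vertex and apply (c) there. This produces $z$ and an element $jq$, contrary to (4.1).

So $k=1$, and $z$ is an element of $N$. By (4.1), no element of $Y_1$ lies in $S_0$, and so $P_1$ is 3-connected. Also $P_1\backslash\Pi=N\backslash z$ is connected. By (4.1) again, Lemma 1.2 applies to $P_1^*$, and $P_1=M^*(K_{3,3}+x_1x_2)$.

We can therefore represent $N$ in rank five by vectors $e_l,f_l$ $(l=1,2,3)$, $g$ and $z$ with
$$\sum e_l=\sum f_l=g,\qquad z=\sum\zeta_l(e_l-f_l).$$
The $\zeta_l$ are distinct, because the $e_l-f_l$ represent $\Pi$ and $z\notin\Pi$. Put $\alpha_4=g$ and, for $l\le3$,
$$\alpha_l=\sum_m(\zeta_m-\zeta_l)f_m=\sum_m(\zeta_m-\zeta_l)e_m-z.$$
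These are four distinct points of a line. The $f_l$ form an $M(K_4)$ with $\alpha_1,\alpha_2,\alpha_3$, and $\{e_1,e_2,e_3,z\}$ is a cosegment. This is a book, so (2.3) applies. □

### 4.2. Graphic attachments

Assume now that every $P_j$ is graphic. A *claw* is a set of three elements of one $Y_j$ that forms $M(K_4)$ with $\Pi$. We label it $b_1,b_2,b_3$, so that $q_l$ lies in the span of the two elements other than $b_l$. A vertex set $I$ is *rich* if $Y_I$ reduces to three elements lying at $q_1,q_2,q_3$.

Contracting one element of a claw gives any two prescribed points of $\Pi$. Hence $I$ is rich if $Y_I$ reduces to a claw and a point of $\Pi$. It is not rich if $Y_I$ is just a claw.

**Lemma 4.4.** (i) If $\langle y_{Y_I}\rangle\not\subseteq S_0$, then $Y_I$ is a claw or reduces to a claw and a point of $\Pi$. Every nonempty $Y_I$ reduces to a point of $\Pi$.

(ii) Operations (a)–(c) cannot produce adjacent vertices $u,x$ with a claw and a point of $\Pi$ at $u$, and all three points of $\Pi$ at $x$.

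**Proof:** (i) Suppose $U_j\ne S_0$. The graph of $P_j$ is 3-connected apart from edges parallel to the triangle $\Pi$. A vertex outside the triangle is joined to its three vertices by internally disjoint paths.

If one path has an interior vertex, 3-connectivity gives a further path from its interior to another of the three paths, avoiding their common end. Contracting the ends of this further path towards the triangle, and shortening all paths, gives a claw and an edge parallel to the triangle.

Otherwise every outside vertex is adjacent to the whole triangle. If there are two such vertices, contract an edge from the second to the triangle. If there is only one, then $Y_j$ is a claw, possibly with points of $\Pi$. This proves (i) for single vertices, and the general case follows.

(ii) Let the point at $u$ be $q_1$. Lemma 2.4 applies with $e_l=xq_l$, $(f_1,f_2,f_3)=(uq_1,b_3,b_2)$ and $c=ux$, and with $b_1$ in the role of $z$. □

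**Lemma 4.5.** If $U_u\ne S_0$ for some vertex $u$, then there is a vertex $j$ such that no component of $H-j$ is rich.

**Proof:** Write $\bar I$ for the complement of a vertex set $I$. We first prove the following.

**(4.2)** If $I$ is a rich component of $H-j$ and $u\notin I$, then $Y_{\bar I}$ is a claw and exactly one edge joins $j$ to $I$.

The set $\bar I$ is connected in $H$ and contains $u$, so $Y_{\bar I}$ is a claw by Lemma 4.4.

Suppose that two paths, disjoint except at $j$, lead from $j$ to vertices $i\in I$ with $Y_i\ne\emptyset$. Then $I$ splits into adjacent connected sets $I_1,I_2$, both adjacent to $j$, with $Y_{I_1}$ and $Y_{I_2}$ nonempty. Contract $\bar I,I_1,I_2$ to the vertices $u,x_1,x_2$ of a triangle. Up to symmetry, the three elements witnessing richness are distributed in one of two ways.

- All three are at $x_1$. Reduce $Y_{I_2}$ to a point and contract the edge $ux_2$.
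- Two are at $x_1$ and one is at $x_2$. Contract the last one by (c).

Both cases contradict Lemma 4.4(ii).

By Menger's theorem, some $x\in I$ therefore meets all such paths. Let $Y$ be the set of edges of $H[I\cup j]$ with an end in the component of $H[I\cup j]-x$ that contains $j$. Then $L_Y\cap L_{E-Y}\subseteq\langle o_j,o_x\rangle$ and $L_Y\ne V$. By (3.4), $|Y|=1$. This proves (4.2).

Now suppose that every $H-j$ has a rich component. Let $I$ be a rich component of $H-u$, joined to $u$ by the single edge $ux$. Then $\bar I$ is a component of $H-x$, and it is not rich. So $H-x$ has a rich component $I'\subseteq I$, joined to $x$ by a single edge $xx'$.

Both $Y_{\bar I}$ and $Y_{\overline{I'}}$ are claws, so $Y_{I-I'}$ is empty. The sum of the $o_i$-coordinates over $i\in I-I'$ is then nonzero only on the elements $ux$ and $xx'$. Thus $N$ has a cocircuit with at most two elements, a contradiction. □

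### 4.3. Proofs of the classification

**Proof of Theorem 2.2:** The minors of $Q_n$ are ternary and lie in $\mathcal M_2$. Conversely, let $N\in\mathcal M$ be 3-connected and ternary. If $r\le2$, then $N$ is a minor of $U_{2,4}$. If $r\ge3$ and $N$ is a gammoid or is graphic, use (F3) and (2.3). By Theorem 3.1 and Lemma 4.3, we may therefore assume the situation of §4.2.

If every $U_j$ equals $S_0$, then $N$ is represented by differences of the vectors $o_j$ and $q_l$. So it is a restriction of $T_r$.

Otherwise take $j$ from Lemma 4.5. We show that $N$ lies in a book on the line $\Lambda_j$, with points $jq_1,jq_2,jq_3,z$. The matroid $P_j$ gives a graphic page. For each component $I$ of $H-j$, consider $Y_I$ together with the edges of $H[I\cup j]$. Since $I$ is not rich, Lemmas 4.1 and 4.4 leave two possibilities.

- $Y_I$ occupies exactly two points $q,q'$ of $\Pi$. The elements considered are then differences of the independent vectors $q,q',o_j$ and $o_i$ $(i\in I)$. They form a graphic page on the triangle $\{jq,jq',z\}$.
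- $Y_I$ is a claw at a vertex $x$. The edge set $Y$ of $H[I\cup j]$ satisfies $L_Y\cap L_{E-Y}\subseteq\langle o_j,o_x\rangle$, so $Y=\{jx\}$ by (3.4). The span of the claw meets $\Lambda_j$ in $z$. After replacing $b_l$ by $jx$, the span meets $\Lambda_j$ in $jq_l$. So these four elements form a cosegment.

The pages are independent modulo $\Lambda_j$ by Theorem 3.1(iii), and they contain all elements except possibly $z$. Now (2.3) completes the proof. □

**Proof of Theorem 2.3:** Necessity follows from Theorem 2.2 and the decomposition into 3-connected minors.

For sufficiency, consider the $(1,2)$-transversal matroids in which every $\Gamma(u)$ is a triple, represented by dependences as in §2.1. The disjoint union of two bipartite graphs gives the direct sum. Identifying one triple of the first with one triple of the second gives the parallel connection, since the two spaces of dependences meet exactly in the point of that triple. So the minors of these matroids are closed under direct sums and 2-sums. They lie in $\mathcal M_2$ and include every $Q_n$. Both operations also preserve ternary matroids. □

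## Concluding Remarks

We have classified the binary and ternary minors of $(p,d)$-transversal matroids for all integer parameters. For the examples of [6], Theorem 2.1 shows that every binary minor of a plane rigidity matroid, or of a union of copies of one cycle matroid, is graphic. It also shows that the bond matroid of a graph belongs to $\mathcal M$ iff the graph is planar. So $\mathcal M$, unlike the class of gammoids, is not closed under duality.

Imai observes at the end of [6] that the obvious bipartite graph need not describe the sum of the rank functions of two different graphs. Lemma 2.4 shows that, for the union of their cycle matroids, no choice of bipartite graph and integer parameters works in general. Label $M^*(K_{3,3})$ as in Lemma 4.3 and delete $q_3$, leaving the cycle matroid of a wheel. Add an element $c$ parallel to $q_1$ and a loop $z$, and call the result $M_1$. Let $M_2$ consist of the triangle $\{q_1,q_2,z\}$ and loops. The union of $M_1$ and $M_2$ is represented by stacking their matrices with generically scaled columns. Contracting $q_1$ and $q_2$ places $z$ freely on the line they spanned in $M_1$, and gives a matroid of Lemma 2.4. Hence the union is not in $\mathcal M$.

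The necessity proofs use only presentations. The classifications therefore remain valid when $|\Gamma(X)|$ is replaced by the maximum number of vertex-disjoint paths from $\Gamma(X)$ to a set of sinks in a directed graph.

We have not treated larger fields. In particular, we do not know whether, for every finite field, the members of $\mathcal M$ representable over it lie in a single class $\mathcal M_d$.
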